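\documentclass{article}

\usepackage[left=2.3cm,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\hookrightarrow}
\newcommand{\imp}{\mathbin{\Rightarrow}}
\newcommand{\impd}{\mathbin{\Rightarrow'}}
\newcommand{\oft}{\mathbin{\#}}
\newcommand{\Type}{\mathsf{Type}}
\newcommand{\Kind}{\mathsf{Kind}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\El}{\mathit{El}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\tm}{\mathit{tm}}
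\newcommand{\hyp}{\mathit{hyp}}
\newcommand{\conc}{\mathit{conc}}
\newcommand{\run}{\mathit{run}}
\newcommand{\HFOL}{\mathtt{HFOL}}
\newcommand{\SFOL}{\mathtt{SFOL}}
\newcommand{\UFOL}{\mathtt{UFOL}}
\newcommand{\Ded}{\mathtt{Ded}}
\newcommand{\Comp}{\mathtt{Comp}}
\newcommand{\LJ}{\mathtt{LJ}}
\newcommand{\hs}{\mathtt{hs}}
\newcommand{\sh}{\mathtt{sh}}
\newcommand{\su}{\mathtt{su}}
\newcommand{\hu}{\mathtt{hu}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\lpr}{$\lambda\Pi/\mathcal{R}$}

\begin{document}

\title{Preservation and Reflection Theorems for a Logical Framework\\ with Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A translation between formal systems should preserve provability, and ideally it should also reflect it.
For the $\lambda\Pi$-calculus modulo rewriting, Traversi\'e and Rabe reduced preservation to finitely many checks, using theory morphisms and logical relations.
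They left reflection as a challenge.

We replace their two templates by a single one, layered morphisms, which translate a type to a list of types.
Layered morphisms preserve judgments, for any target theory and any tame source theory; without $\eta$, every confluent type-preserving theory is tame.
Working without $\eta$, we then show that predicative universes can be added to any confluent left-linear theory and eliminated again.
Together these results give a Reflection theorem: a finite certificate, written in the framework, guarantees that a translation reflects the inhabitation of a specified family of types.
This holds between confluent type-preserving theories, when the rules of the source are left-linear and have typable instances, and the translation has one layer and erases no type.
We obtain the computational sort-erasure translation that was missing from earlier work.
We certify the completeness of sort erasure for equality-free logic with $\Rightarrow,\forall$, and cut elimination for $\Rightarrow,\vee,\forall$.
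Not every true reflection property has a certificate, and no recursively enumerable notion of certificate can cover them all.
\end{abstract}

\section{Introduction}

\paragraph{Motivation and Related Work}
The $\lambda\Pi$-calculus modulo rewriting~\cite{CD07}, written \lpr, extends the logical framework LF~\cite{HHP93} with rewrite rules on objects and types.
It underlies Dedukti~\cite{Dedukti}, where moving proofs from one theory to another is a central task.
A \emph{template} for such translations performs the induction on derivations once, inside the meta-theory of the framework.
Its user only supplies parameters for the constants and checks a condition for each rule.

LF has two established templates, theory morphisms~\cite{HST94} and logical relations~\cite{RS13}.
Rabe and Roux~\cite{RR21} use partial variants of them to pass from intrinsic to extrinsic typing.
Traversi\'e~\cite{Tra24} gives an interpretation for \lpr{} in which each type becomes a carrier and a predicate.
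The closest work to ours is that of Traversi\'e and Rabe~\cite{TR25}, who prove the Judgment Preservation theorem for morphisms and the Abstraction theorem for relations in \lpr.

Their paper records three limits of these theorems.
They found no morphism from hard-sorted to soft-sorted logic when both quantifiers are specified by rewrite rules, because the two sides of one rule differ by currying.
They do not expect translations from a logic specified by rewrite rules to one specified by axioms.
Most importantly, both templates only show that provability is \emph{preserved}.
They pose framework-level support for \emph{reflection} as a major challenge, with cut elimination among the examples.

Reflection, or conservativity, is studied for LF morphisms in~\cite{Rab24}.
A left inverse is a sufficient criterion, but often none exists.
Fellin~\cite{Fel26} gives general conservation criteria for calculi over a common language.
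In \lpr, Assaf~\cite{Ass15} proves the conservativity of one family of encodings, those of functional pure type systems.
We know of no template for reflection in \lpr.

We build on several known ideas.
Lists of types are de Bruijn's telescopes~\cite{dB91}, and currying a carrier with its predicate is the method of~\cite{Tra24}.
Our layers are a syntactic form of inverse diagrams~\cite{Shu15}.
That an outer layer of type theory can be conservative is known from two-level type theory~\cite{ACKS23,Kov22}.
Our proof of this for untyped conversion and user-defined rules adapts Assaf's relative normalization~\cite{Ass15}.
Finally, deriving conservativity from a model and a relation to the syntax is the pattern of gluing~\cite{KHS19} and of normalization by evaluation~\cite{BS91}.

\paragraph{Contribution}
We prove three general theorems. Their hypotheses, ``tame'' and ``regular'', are given in Definition~\ref{def:tame}.

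Firstly, we prove Judgment Preservation for \emph{layered morphisms} out of tame theories (Theorem~\ref{thm:pres}).
Different types may be sent to lists of different lengths, and a partial order controls which entries may depend on which.
The two main theorems of~\cite{TR25} and the interpretation of~\cite{Tra24} are instances, for which tameness is not needed.
The extension is strict: it gives the missing sort-erasure translation, without pairs, whereas no theory morphism that fixes propositions and proofs exists (Proposition~\ref{prop:nomor}).

Secondly, we show that finitely many predicative universes can be eliminated over any confluent left-linear theory without $\eta$ (Theorem~\ref{thm:univ}).
Termination is not assumed.
The parameters of a morphism may therefore quantify over the types of the target, and this allows translations from rewrite rules to axioms.

Thirdly, we define finite \emph{reflection certificates} and prove that they turn preservation into an equivalence (Theorem~\ref{thm:refl}).
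This applies, without $\eta$, to one-layer morphisms that erase no type, from a regular theory to a tame one.
We give certificates for both sort-erasure translations of~\cite{TR25} and for cut elimination in a fragment of intuitionistic logic.
The underlying facts about logic are classical; what is new is that they follow from a general theorem of the framework, with no induction left to the user.
We also show that universes are needed, and that certificates cannot be complete (Propositions~\ref{prop:height} and~\ref{prop:incomplete}).

\paragraph{Overview}
Section~\ref{sec:calc} fixes the calculus.
Sections~\ref{sec:lay}, \ref{sec:univ} and~\ref{sec:refl} treat layered morphisms, universes and certificates.
Sections~\ref{sec:sort} and~\ref{sec:cut} contain the applications.

\section{The \texorpdfstring{$\lambda\Pi$}{lambdaPi}-Calculus Modulo Rewriting}
\label{sec:calc}

We use the three-level syntax of~\cite{TR25}, over an infinite supply of constants.
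\begin{align*}
&\textit{Objects} & M,N &::= c \mid x \mid \lambda x:A.\,M \mid M\,N\\
&\textit{Families} & A,B,R &::= a \mid \Pi x:A.\,B \mid \lambda x:A.\,B \mid A\,M\\
&\textit{Kinds} & K &::= \Type \mid \Pi x:A.\,K
\end{align*}
A \emph{type} is a family of kind $\Type$.
We write $t,u$ for objects or families, $T$ for families or kinds, $d$ for constants, and $s$ for $\Type$ or $\Kind$.

A \emph{theory} is a finite list of declarations and rules.
In a declaration $d:T$, the classifier $T$ is well formed over the preceding part of the list.
A rule $\ell\lra r$ relates two objects or two families built from declared constants.
Its left-hand side is algebraic and not a variable, and it contains all the free variables of $r$.
Reduction is generated by $\beta$ and the rules, and optionally by $\eta$; the same choice is made for all theories under discussion.
It acts on all terms, typable or not, and confluence is meant in this sense.
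We write $\equiv$ for the induced conversion.
The typing rules are in Figure~\ref{fig:rules}.

\begin{figure}[ht]
\begin{gather*}
\frac{}{\vdash\varnothing}\;\textsc{Empty}\qquad
\frac{\vdash\Gamma\quad\Gamma\vdash A:\Type\quad x\notin\Gamma}{\vdash\Gamma,x:A}\;\textsc{Decl}\qquad
\frac{\vdash\Gamma}{\Gamma\vdash\Type:\Kind}\;\textsc{Sort}\\[1ex]
\frac{\vdash\Gamma\quad x:A\in\Gamma}{\Gamma\vdash x:A}\;\textsc{Var}\qquad
\frac{\vdash\Gamma\quad d:T\text{ declared}}{\Gamma\vdash d:T}\;\textsc{Const}\qquad
\frac{\Gamma\vdash A:\Type\quad\Gamma,x:A\vdash T:s}{\Gamma\vdash\Pi x:A.\,T:s}\;\textsc{Prod}\\[1ex]
\frac{\Gamma\vdash A:\Type\quad\Gamma,x:A\vdash T:s\quad\Gamma,x:A\vdash t:T}{\Gamma\vdash\lambda x:A.\,t:\Pi x:A.\,T}\;\textsc{Abs}\qquad
\frac{\Gamma\vdash t:\Pi x:A.\,T\quad\Gamma\vdash N:A}{\Gamma\vdash t\,N:T[x\leftarrow N]}\;\textsc{App}\\[1ex]
\frac{\Gamma\vdash t:T\quad\Gamma\vdash T':s\quad T\equiv T'}{\Gamma\vdash t:T'}\;\textsc{Conv}
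\end{gather*}
\caption{Typing rules of \lpr}
\label{fig:rules}
\end{figure}

We freely use weakening, substitution, inversion and validity (classifiers are well formed), none of which needs confluence.
A \emph{telescope} is a list of declarations $\Delta=(x_1:A_1,\dots,x_n:A_n)$.
A list $N_1,\dots,N_n$ \emph{fits} $\Delta$ in $\Gamma$ if $\Gamma\vdash N_i:A_i[x_1\leftarrow N_1,\dots,x_{i-1}\leftarrow N_{i-1}]$ for all $i$.
We then say that $\Delta$ is \emph{inhabited}, and we also use the list as a substitution.
By substitution and \textsc{Conv}, two well-formed contexts with convertible entries derive the same judgments.

\begin{definition}
\label{def:tame}
A theory is \emph{tame} if it satisfies the following two conditions.
\begin{enumerate}
\item[(T1)] If $\Pi x:A.\,T\equiv\Pi x:A'.\,T'$, then $A\equiv A'$ and $T\equiv T'$.
\item[(T2)] Any two convertible terms typable in $\Gamma$ are linked by reduction steps and inverse steps through terms typable in $\Gamma$.
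\end{enumerate}
A theory without $\eta$ is \emph{regular} if it is confluent and every rule is left-linear, preserves typing, and has an instance whose left-hand side is typable.
\end{definition}

Without $\eta$, a confluent theory whose rules preserve typing is tame.
Indeed, confluence gives (T1), hence subject reduction~\cite{Sai15}, and (T2) follows by passing through a common reduct.
These are among the standing assumptions of~\cite{TR25}.
In our examples the rules are orthogonal and their two sides have the same type, so the theories are regular.

\begin{lemma}[Full derivations]
\label{lem:full}
Every derivable judgment has a \emph{full} derivation: one in which \textsc{App} has the additional premises $\Gamma\vdash A:\Type$ and $\Gamma,x:A\vdash T:s$, and \textsc{Const} has the additional premise $\vdash T:s$.
\end{lemma}

\begin{proof}
Full derivations admit weakening and substitution, and then validity, by the usual inductions.
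A full derivation whose subject is $\Pi x:A.\,T$ ends with \textsc{Prod} followed by conversions, so it contains full derivations of the premises of \textsc{Prod}.
Now argue by induction on the length of the theory, and then on the derivation.
For \textsc{Const}, the new premise comes from the outer induction.
For \textsc{App}, apply validity to the first premise and extract the premises of \textsc{Prod}.
\end{proof}

\section{Layered Morphisms}
\label{sec:lay}

A theory morphism replaces a type by one type, and an $n$-ary logical relation replaces it by $n+1$ types.
We let this number depend on the type.
For instance, a sorted variable may become a term together with a sorting proof, while a proposition remains a single proposition.

\subsection{Formal Definition}

Fix a finite partially ordered set $L$ of \emph{layers}.
A \emph{shape} is a finite, possibly empty, list $w=(w_1,\dots,w_n)$ of layers.
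For indices of $w$, we write $j\prec i$ when $j<i$ and $w_j\le w_i$.
This relation is transitive.

Suppose that every type constant $a$ has a shape $|a|$.
We put
\[
|t\,N|=|\lambda x:A.\,t|=|t|,\qquad |\Pi x:A.\,B|=|B|,
\]
and we give a variable or an object constant the shape of the type with which it is declared or bound.
A term $t$ will have one component $\mu_i(t)$ for each index $i$ of $|t|$.
When $t$ has classifier $T$, the classifier of this component will be written $\mu_i(t:T)$.

\paragraph*{Conventions}
Let $\alpha$ be a layer.
\begin{itemize}
\item $\mu(N)$ is the list of all $\mu_j(N)$, and $\mu(x:A)$ is the telescope of all $x_j:\mu_j(x:A)$.
\item A superscript $\alpha$ keeps the entries whose layer is at most $\alpha$. A superscript $I\subseteq L$ keeps those whose layer is in $I$. A superscript $\prec i$ keeps those with $j\prec i$.
\item Contexts, telescopes and lists are translated by concatenation. The substitution $\mu(\theta)$ sends $x_j$ to $\mu_j(x\theta)$.
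\end{itemize}

\begin{definition}[Layered morphism]
\label{def:lay}
Assume given shapes for the type constants of $\bS$, and a closed term $\mu_{d,i}$ for each constant $d$ of $\bS$ and each index $i$ of $|d|$.
Writing $\alpha$ for the layer of the index $i$, and $C$ for $\Pi x:A.\,B$, define
\[
\begin{array}{rcl@{\qquad}rcl}
\mu_i(x)&=&x_i & \mu_i(M:A)&=&\mu_i(A)~\mu^{\prec i}(M)\\
\mu_i(d)&=&\mu_{d,i} & \mu_i(R:\Type)&=&\Pi\mu^{\prec i}(y:R).\,\Type\\
\mu_i(t\,N)&=&\mu_i(t)~\mu^\alpha(N) & \mu_i(R:\Pi x:A.\,K)&=&\Pi\mu^\alpha(x:A).\,\mu_i(R\,x:K)\\
\mu_i(\lambda x:A.\,t)&=&\lambda\mu^\alpha(x:A).\,\mu_i(t)\\
\mu_i(C)&=&\multicolumn{4}{l}{\lambda\mu^{\prec i}(f:C).\,\Pi\mu^\alpha(x:A).\,\mu_i(f\,x:B).}
\end{array}
\]
These data form a \emph{layered morphism} from $\bS$ to $\bT$ when:
\begin{enumerate}
\item for every rule $\ell\lra r$ of $\bS$ between families, $|\ell|=|r|$;
\item for every $d:T$ in $\bS$ and every $i$, we have $\vdash_\bT\mu_{d,i}:T'$ for some $T'\equiv\mu_i(d:T)$;
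\item for every rule $\ell\lra r$ of $\bS$ and every typable instance $\ell\theta$, we have $|\ell\theta|=|r\theta|$ and $\mu_i(\ell\theta)\equiv\mu_i(r\theta)$ for all $i$.
\end{enumerate}
The morphism is \emph{flat} if there is only one layer. A shape is then just a number, the \emph{width}.
\end{definition}

The recursion is on the term and then on $i$.
In $\mu_i(M:A)$, the object $M$ is assumed to have the shape of $A$.
For any product, whether a type or a kind, we have
\begin{equation}
\label{eq:pi}
\mu_i(t:\Pi x:A.\,T)~\equiv_\beta~\Pi\mu^\alpha(x:A).\,\mu_i(t\,x:T).
\end{equation}
For kinds this is the definition. For types it follows by contracting the abstractions over the $f_j$.

\begin{example}[Earlier templates]
\label{ex:old}
Flat morphisms of constant width $1$ are theory morphisms.
Flat morphisms of constant width $2$ give the interpretation of~\cite{Tra24}.
Now take incomparable layers $1,\dots,n$ below a layer $*$, and give every constant the shape $(1,\dots,n,*)$.
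The first $n$ components are then $n$ theory morphisms, and the last one is a logical relation on them, with the clauses of~\cite{TR25}.
\end{example}

\subsection{Judgment Preservation Theorem}

\begin{theorem}[Judgment Preservation]
\label{thm:pres}
Let $\mu$ be a layered morphism from a tame theory $\bS$ to any theory $\bT$.
\begin{enumerate}
\item If $\vdash_\bS\Gamma$, then $\vdash_\bT\mu^I(\Gamma)$ for every downward closed $I\subseteq L$.
\item If $\Gamma\vdash_\bS t:T$, and $i$ is an index of $|t|$ with layer $\alpha$, then $\mu^\alpha(\Gamma)\vdash_\bT\mu_i(t):\mu_i(t:T)$.
\item If $\delta$ fits a well-formed telescope $\Delta$ in $\Gamma$, then $\mu(\delta)$ fits $\mu(\Delta)$ in $\mu(\Gamma)$.
\end{enumerate}
\end{theorem}

The proof rests on a substitution lemma and a conversion lemma.
The second needs care, because an ill-typed $\beta$-redex may pass an argument of one shape to a variable of another.

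\begin{lemma}[Substitution]
\label{lem:subst}
\leavevmode
\begin{enumerate}
\item The shape of a family is invariant under substitution and conversion. If $\Gamma\vdash_\bS M:A$, then $|M|=|A|$.
\item The free variables of $\mu_i(t)$ are variables $x_j$, with $x$ free in $t$, whose layer is at most that of $i$.
\item If $|x\theta|=|x|$ for all $x$, then $\mu_i(t\theta)=\mu_i(t)\mu(\theta)$ and $\mu_i(t\theta:T\theta)=\mu_i(t:T)\mu(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The shape of a family is that of a type constant at its head, and there are no family variables.
So it is unaffected by substitution, $\beta$ and $\eta$.
It is unaffected by rules because of condition~1.
The equality $|M|=|A|$ follows by induction on the derivation.

The other items are proved by induction along Definition~\ref{def:lay}.
For item~2, each clause only uses components of layer at most $\alpha$, and it binds all the $x_j$ of such a layer.
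For item~3, the substitution changes no shape, so both sides select the same entries.
\end{proof}

\begin{lemma}[Conversion]
\label{lem:conv}
Let $\bS$ be tame.
\begin{enumerate}
\item If $t\equiv u$ are typable in $\Gamma$, then $|t|=|u|$ and $\mu_i(t)\equiv\mu_i(u)$ for all $i$.
\item If $T\equiv T'$ are well formed in $\Gamma$, then $\mu_i(t:T)\equiv\mu_i(t:T')$ for all $t$ and $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (T2) it suffices to treat one step between typable terms.
Its redex is typable in an extension of $\Gamma$.
\begin{itemize}
\item For a redex $(\lambda x:A.\,t)\,N$, inversion and (T1) give $N:A'$ with $A'\equiv A$. Hence $|N|=|A|$.
The $i$-th component of the redex is $(\lambda\mu^\alpha(x:A).\,\mu_i(t))~\mu^\alpha(N)$.
It $\beta$-reduces to $\mu_i(t[x\leftarrow N])$, by items 2 and 3 of Lemma~\ref{lem:subst}.
\item For $\eta$, the term $\mu_i(\lambda x:A.\,t\,x)$ is $\lambda\mu^\alpha(x:A).\,\mu_i(t)~\mu^\alpha(x)$, an $\eta$-expansion of $\mu_i(t)$.
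\item For an instance of a rule, use condition~3.
\end{itemize}
In each case the shape is preserved.
Every clause of Definition~\ref{def:lay} places components of subterms in a term context that depends only on shapes.
So the result passes from the redex to the enclosing term or kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pres}]
Item~3 follows from item~2 and Lemma~\ref{lem:subst}.
For the rest, say that a judgment $\Gamma\vdash T:s$ has the \emph{formation property} if the following holds.
\begin{quote}
Let $t$ be any object of shape $|T|$ if $T$ is a type, and any family if $T$ is a kind.
Let $i$ be an index of $|t|$ with layer $\alpha$, and let $\Theta$ be a well-formed $\bT$-context containing $\mu^\alpha(\Gamma)$.
If $\Theta\vdash\mu_j(t):\mu_j(t:T)$ for all $j\prec i$, then $\Theta\vdash\mu_i(t:T):s$.
\end{quote}
By induction on full derivations, we prove items 1 and 2, together with the formation property for kinds.
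A derivation in $\Gamma$ contains one of $\vdash\Gamma$, so item~1 is available in every case.
We first make three observations.

(a) \emph{Item 2 for $\Gamma\vdash A:\Type$ implies the formation property for $A$.}
Item~2 gives $\mu_i(A):\Pi\mu^{\prec i}(y:A).\,\Type$.
As $\prec$ is transitive, the hypothesis on $t$ says that $\mu^{\prec i}(t)$ fits this telescope.
Taking $t=x$, we see that $\Theta,\mu^I(x:A)$ is well formed whenever $I$ is downward closed and $\Theta$ is a well-formed context containing $\mu^I(\Gamma)$.

(b) \emph{If $T$ has the formation property, it suffices to prove item 2 up to conversion of the classifiers.}
Suppose that each $\mu_i(t)$ has, in $\mu^\alpha(\Gamma)$, a classifier convertible to $\mu_i(t:T)$.
By induction on $i$ and weakening, the formation property shows that $\mu_i(t:T)$ is well formed.
Then \textsc{Conv} applies.

(c) \emph{Let $C=\Pi x:A.\,T$, where $\Gamma\vdash A:\Type$ and $\Gamma,x:A\vdash T:s$ have the formation property.
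If $\Theta$ contains $\mu^\alpha(\Gamma)$ and $\Theta\vdash\mu_j(t):\mu_j(t:C)$ for all $j\prec i$, then}
\[
E_i(t):=\Pi\mu^\alpha(x:A).\,\mu_i(t\,x:T)
\]
\emph{is well formed in $\Theta$.}
We use induction on $i$.
For $j\prec i$, the term $E_j(t)$ is well formed, so $\mu_j(t):E_j(t)$ by~\eqref{eq:pi} and \textsc{Conv}.
Therefore $\mu_j(t\,x):\mu_j(t\,x:T)$ in the well-formed context $\Theta,\mu^\alpha(x:A)$.
The formation property for $T$ shows that $\mu_i(t\,x:T)$ is well formed there, and we conclude by \textsc{Prod}.

We now go through the rules.
\begin{itemize}
\item \underline{\textsc{Empty}}, \underline{\textsc{Var}}: Immediate.

\item \underline{\textsc{Decl}}: This is the last sentence of (a).

\item \underline{\textsc{Sort}}: Suppose $\mu_j(R):\Pi\mu^{\prec j}(y:R).\,\Type$ for all $j\prec i$.
Then the telescope $\mu^{\prec i}(y:R)$ is well formed, so $\mu_i(R:\Type)$ is a kind.

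\item \underline{\textsc{Const}}: The additional premise gives the formation property for $T$ in the empty context.
Apply condition~2 and (b), and then weaken.

\item \underline{\textsc{Prod}}: If the product $C$ is a kind, (c) is its formation property.
If it is a type, use induction on $i$.
The components $\mu_j(C)$ for $j\prec i$ are well typed, so $\Theta=\mu^\alpha(\Gamma),\mu^{\prec i}(f:C)$ is well formed.
By (c), $\Theta\vdash E_i(f):\Type$.
Abstracting over the $f_j$ gives $\mu_i(C):\mu_i(C:\Type)$.

\item \underline{\textsc{Abs}}: By induction and \textsc{Abs}, the term $\mu_i(\lambda x:A.\,t)$ has classifier $\Pi\mu^\alpha(x:A).\,\mu_i(t:T)$.
This is convertible to $\mu_i(\lambda x:A.\,t:\Pi x:A.\,T)$, by~\eqref{eq:pi} and because $\mu_j((\lambda x:A.\,t)\,x)\equiv_\beta\mu_j(t)$ for all $j$.
The product has the formation property, by the previous case applied to the first two premises.
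Conclude by (b).

\item \underline{\textsc{App}}: The additional premises allow us to use (c).
So $\mu_i(t):E_i(t)$ by induction, \eqref{eq:pi} and \textsc{Conv}.
By induction and weakening, $\mu^\alpha(N)$ fits $\mu^\alpha(x:A)$.
Hence $\mu_i(t\,N)$ has the classifier obtained by substituting $\mu^\alpha(N)$ in $\mu_i(t\,x:T)$.
By Lemma~\ref{lem:subst}, this is $\mu_i(t\,N:T[x\leftarrow N])$.

\item \underline{\textsc{Conv}}: By Lemma~\ref{lem:conv}, $\mu_i(t:T)\equiv\mu_i(t:T')$.
The second premise gives the formation property for $T'$. Conclude by (b).\qedhere
\end{itemize}
\end{proof}

\begin{remark}[Checking the rules]
\label{rem:finite}
Condition~3 has a finite sufficient test.
In a typable instance of $\ell$, each variable is replaced by a term whose shape is one of the finitely many $|a|$.
By Lemma~\ref{lem:subst}, it is enough to check $|\ell|=|r|$ and $\mu_i(\ell)\equiv\mu_i(r)$ for each such assignment of shapes.
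If a variable is the $j$-th argument of a constant whose classifier starts with $j$ products, (T1) forces its shape to be that of the $j$-th domain.
In all our examples, this leaves one assignment per rule.
\end{remark}

\begin{remark}[Constant shapes]
Tameness enters the proof only through Lemma~\ref{lem:conv}.
Suppose that all constants have the same shape and that $\mu_i(\ell)\equiv\mu_i(r)$ for the rules themselves.
Give arbitrary parameters to undeclared constants.
Then every step is preserved, typable or not, and tameness is unnecessary.
So by Example~\ref{ex:old} we recover both theorems of~\cite{TR25} in full, with or without $\eta$.
Their clauses on kinds are instances of the formation property.
\end{remark}

\subsection{Composition}

From here on we work without $\eta$.
Let $\mu:\bS\to\bT$ and $\nu:\bT\to\bT'$ be flat.
Define $\nu\mu$ by the parameters $\nu_j(\mu_{d,i})$, indexed by the pairs $ij$ in lexicographic order.
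We identify the variable $x_{ij}$ with $(x_i)_j$.

\begin{lemma}[Composition]
\label{lem:comp}
Suppose that $\bS$ is regular, that $\bT$ is tame, and that no type constant has width $0$ under $\mu$.
Then $\nu\mu$ is a flat morphism, and $(\nu\mu)_{ij}(t)\equiv\nu_j(\mu_i(t))$ for every typable $t$.
For every well-formed $\Gamma$, the contexts $\nu\mu(\Gamma)$ and $\nu(\mu(\Gamma))$ have convertible entries.
\end{lemma}

\begin{proof}
The $\nu$-width of $\mu_i(t)$ depends only on the head of $t$, so both sides have the same indices.
We prove the conversion by induction on $t$ and then on $ij$.
Note that
\[
\nu_j\bigl(\mu_i(M):\mu_i(M:A)\bigr)=\nu_j(\mu_i(A))~\nu(\mu^{\prec i}(M))~\nu^{\prec j}(\mu_i(M)).
\]
So the conversion for $A$ at $ij$, and for $M$ at earlier indices, implies
\begin{equation}
\label{eq:comp}
(\nu\mu)_{ij}(M:A)\equiv\nu_j\bigl(\mu_i(M):\mu_i(M:A)\bigr).
\end{equation}
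Variables, constants and applications are immediate, and abstractions follow from~\eqref{eq:comp}.

Let $C=\Pi x:A.\,B$ and $E=\Pi\mu(x:A).\,\mu_i(f\,x:B)$.
Since $\mu(x:A)$ is not empty, $E$ is a product. Using~\eqref{eq:pi} for $\nu$, we get
\[
\nu_j(\mu_i(C))\equiv\lambda\nu(\mu^{\prec i}(f:C)).\,\lambda\nu^{\prec j}(f_i:E).\,\Pi\nu(\mu(x:A)).\,\nu_j\bigl(\mu_i(f\,x):\mu_i(f\,x:B)\bigr).
\]
We may replace $E$ by $\mu_i(f:C)$, because the $\beta$-steps of~\eqref{eq:pi} between them respect $\nu$-widths.
Now apply~\eqref{eq:comp} to $A$, to $B$, and to $C$ at earlier indices.
The result is $(\nu\mu)_{ij}(C)$.
This proves the conversion, and the claim on contexts follows from~\eqref{eq:comp}.

It remains to check Definition~\ref{def:lay}.
Unfolding a kind $\Pi\vec x:\vec A.\,\Type$ shows that~\eqref{eq:comp} also holds for a family and its kind.
Condition~2 then follows from two uses of Theorem~\ref{thm:pres}.
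If $\ell\theta$ is typable, so is $r\theta$.
The terms $\mu_i(\ell\theta)$ and $\mu_i(r\theta)$ are then typable and convertible, and Lemma~\ref{lem:conv} for $\nu$ gives condition~3.
This implies condition~1, since every rule has a typable instance.
\end{proof}

\section{Universes}
\label{sec:univ}

One often wants to translate the propositions of the source to the \emph{types} of the target.
The framework has no type of types, so we add one to the target and show that it can be removed afterwards.

\subsection{Formal Definition}

\begin{definition}[Universe extension]
The theory $\bT^+$ extends $\bT$ with the fresh constants and rules
\begin{align*}
&\sU:\Type && \sD:\sU\ra\Type\\
&\pi:\Pi u:\sU.\,(\sD\,u\ra\sU)\ra\sU && \sD\,(\pi\,u\,v)\lra\Pi x:\sD\,u.\,\sD\,(v\,x)\\
&\hat a:\Pi\vec x:\vec A.\,\sU && \sD\,(\hat a\,\vec x)\lra a\,\vec x
\end{align*}
where the last line is repeated for each $a:\Pi\vec x:\vec A.\,\Type$ in $\bT$.
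We put $\bT^{(0)}=\bT$ and $\bT^{(k+1)}=(\bT^{(k)})^+$, and write $\sU_k$ for the $k$-th universe.
\end{definition}

This is a universe \`a la Tarski, as in~\cite{CD07}.
A type $A$ built by products from types $a\,\vec M$ and $\sD\,M$ has a code $\code A:\sU$ with $\sD\,\code A\equiv A$, given by
\[
\code{a\,\vec M}=\hat a\,\vec M,\qquad\code{\sD\,M}=M,\qquad\code{\Pi x:A.\,B}=\pi\,\code A\,(\lambda x:A.\,\code B).
\]
In examples we leave $\sD$ and $\code{\cdot}$ implicit.
Thus the types of $\bT$ are elements of $\sU_1$, and types that also involve $\sU_1$ are elements of $\sU_2$.

\subsection{Elimination Theorem}

\begin{theorem}[Universe Elimination]
\label{thm:univ}
Let $\bT$ be a confluent left-linear theory without $\eta$.
If $\Theta\vdash_\bT B:\Type$ and $\Theta\vdash_{\bT^{(k)}}M:B$, then $M$ is convertible in $\bT^{(k)}$ to a term $M'$ with $\Theta\vdash_\bT M':B$.
\end{theorem}

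In particular, take a layered morphism from a tame theory to $\bT^{(k)}$, and a translated judgment whose context has been instantiated in a $\bT$-context.
If its type is convertible to a type of $\bT$, then its term is convertible to an inhabitant of that type in $\bT$.

We use the following result~\cite[Theorem~3.1]{vOvR94}: the union of two confluent left-linear higher-order pattern rewrite systems over the same alphabet is confluent, provided that the rules of one do not overlap those of the other.

\begin{lemma}[Confluence]
\label{lem:confl}
If $\bT$ is confluent and left-linear, so is $\bT^+$.
Two terms over the constants of $\bT$ that are convertible in $\bT^+$ are convertible in $\bT$.
\end{lemma}

\begin{proof}
The new rules are orthogonal, hence confluent.
Their left-hand sides are algebraic and contain only fresh constants, so they overlap neither $\beta$ nor the rules of $\bT$.
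Therefore $\bT^+$ is confluent.
A reduction that starts from a term of $\bT$ never produces a fresh constant, so it is a reduction of $\bT$.
\end{proof}

It is therefore enough to treat $k=1$, and to iterate.
Until the end of this section, $\equiv$ is the conversion of $\bT^+$.
The \emph{skeleton} of a family is defined by
\begin{gather*}
\sk(\sU)=\mathsf u,\qquad \sk(a)=\bullet\ \text{ for every other constant, including $\sD$},\qquad \sk(A\,M)=\sk(\lambda x:B.\,A)=\sk(A),\\
\sk(\Pi x:A.\,B)=\begin{cases}\bullet&\text{if }\sk(A)=\sk(B)=\bullet,\\ \sk(A)\ra\sk(B)&\text{otherwise.}\end{cases}
\end{gather*}
A family of skeleton $\bullet$ is \emph{small}.
Skeletons are invariant under substitution, hence under $\beta$.
Both sides of every rule between families are small.
So skeletons are invariant under conversion.

Below, $\Theta$ and $\Theta'$ range over well-formed $\bT$-contexts.
A family $A$ of $\bT^+$ is \emph{representable} in $\Theta$ if $A\equiv A'$ for some $A'$ with $\Theta\vdash_\bT A':\Type$.
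For arbitrary terms of $\bT^+$, we define $\Theta\Vdash t:T$ as follows.
\begin{enumerate}
\item If $A$ is small, $\Theta\Vdash M:A$ means that $\Theta\vdash_\bT M':A'$ for some $M'\equiv M$ and $A'\equiv A$.
\item If $\sk(A)=\mathsf u$, it means that $\sD\,M$ is representable in $\Theta$.
\item If $\sk(A)$ is an arrow, it means that $A\equiv\Pi x:B.\,C$, and that $\Theta'\Vdash M\,N:C[x\leftarrow N]$ whenever $\Theta'$ extends $\Theta$ and $\Theta'\Vdash N:B$.
\item $\Theta\Vdash A:\Type$ means that $A$ is representable in $\Theta$ if it is small.
\item $\Theta\Vdash A:\Pi x:B.\,K$ means that $\Theta'\Vdash A\,N:K[x\leftarrow N]$ whenever $\Theta'$ extends $\Theta$ and $\Theta'\Vdash N:B$.
\end{enumerate}
Clauses 1--3 are a recursion on the skeleton, and clauses 4--5 on the number of products in the kind.
By the same inductions, $\Vdash$ is stable under extension of $\Theta$ and under conversion of $t$ and $T$.
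Here we use that $B$ and $C$ in clause~3 are unique up to conversion, by confluence.
Lemma~\ref{lem:confl} and \textsc{Conv} give:
\begin{quote}
$(\dagger)$ If $\Theta\Vdash M:A$, $A\equiv A'$ and $\Theta\vdash_\bT A':\Type$, then $\Theta\vdash_\bT M':A'$ for some $M'\equiv M$.
\end{quote}

\begin{lemma}[Reducibility]
\label{lem:red}
Let $\Gamma\vdash_{\bT^+}t:T$.
If $\Theta\Vdash x\sigma:A\sigma$ for all $x:A$ in $\Gamma$, then $\Theta\Vdash t\sigma:T\sigma$.
\end{lemma}

\begin{proof}
By induction on a full derivation.
\begin{itemize}
\item \underline{\textsc{Var}}, \underline{\textsc{Conv}}: By hypothesis, and by stability under conversion.

\item \underline{\textsc{Const}}: The object constants of $\bT$ satisfy clause~1.
For $\sU$ there is nothing to prove, and for $\sD$ the claim is clause~2.

Let $a:\Pi\vec x:\vec A.\,\Type$ be in $\bT$, and let $\vec N$ be successive reducible arguments.
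By stability we may take them all in the same context.
Using $(\dagger)$ from left to right, replace them by convertible terms $\vec N'$ that fit $\vec x:\vec A$ in $\bT$.
Then $\sD\,(\hat a\,\vec N)\equiv a\,\vec N\equiv a\,\vec N'$ is representable. This settles both $a$ and $\hat a$.

For $\pi$, let $\Theta\Vdash M:\sU$ and $\Theta\Vdash N:\sD\,M\ra\sU$.
Let $A'$ represent $\sD\,M$, and let $x$ be fresh.
Then $\Theta,x:A'\Vdash x:\sD\,M$, so $\sD\,(N\,x)$ is represented by some $B'$ in $\Theta,x:A'$.
Thus $\Pi x:A'.\,B'$ represents $\sD\,(\pi\,M\,N)$.

\item \underline{\textsc{Prod}}: There is only something to prove for a small type $\Pi x:A.\,B$.
Then $A$ and $B$ are small.
By induction, some $A'$ represents $A\sigma$.
For $x$ fresh, $\sigma$ extended by $x\leftarrow x$ satisfies the hypothesis of the lemma in $\Theta,x:A'$.
By induction, some $B'$ represents $B\sigma$ there.
So $\Pi x:A'.\,B'$ represents the product.

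\item \underline{\textsc{Abs}}: Suppose that $\Pi x:A.\,T$ is a kind, or a type that is not small.
Given $\Theta'\Vdash N:A\sigma$, apply the induction hypothesis to $\sigma$ extended by $x\leftarrow N$, and use stability under $\beta$.

Suppose that it is a small type $\Pi x:A.\,B$. Take $A'$ and $B'$ as for \textsc{Prod}.
By induction and $(\dagger)$, we have $t\sigma\equiv M'$ with $\Theta,x:A'\vdash_\bT M':B'$.
Then $\lambda x:A'.\,M'$ witnesses clause~1.

\item \underline{\textsc{App}}: If the product is a kind or is not small, apply clause 5 or 3.
Otherwise, the additional premises give $A'$ and $B'$ as for \textsc{Prod}.
By induction and $(\dagger)$, we have $t\sigma\equiv M'$ and $N\sigma\equiv N'$, with $\Theta\vdash_\bT M':\Pi x:A'.\,B'$ and $\Theta\vdash_\bT N':A'$.
Then $M'\,N':B'[x\leftarrow N']$ witnesses clause~1.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
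Let $k=1$.
The types in $\Theta$ are small, so the identity substitution satisfies the hypothesis of Lemma~\ref{lem:red}.
Hence $\Theta\Vdash M:B$, and $(\dagger)$ gives $M'$.
For larger $k$, remove the universes one at a time, starting from the last.
\end{proof}

\begin{example}[From computation to deduction]
\label{ex:ded}
Let $\Ded$ and $\Comp$ both declare $\Prop:\Type$, $\Prf:\Prop\ra\Type$, an implication $\imp$, and an atom $o:\Prop$.
The theory $\Ded$ has constants $\mathsf{imp_i}$ and $\mathsf{imp_e}$ for the rules of implication.
The theory $\Comp$ has the rule $\Prf\,(p\imp q)\lra\Prf\,p\ra\Prf\,q$ instead.
There is a theory morphism $\mu:\Ded\to\Comp$ that sends $\mathsf{imp_i}$ and $\mathsf{imp_e}$ to identity functions and fixes the rest~\cite{TR25}.
With one universe we can also go back:
\[
\nu(\Prop)=\sU,\qquad\nu(\Prf)=\lambda X.\,X,\qquad\nu(\imp)=\lambda X,Y.\,X\ra Y,\qquad\nu(o)=\Prf\,o.
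\]
Both sides of the rule become $X\ra Y$, so $\nu$ is a morphism $\Comp\to\Ded^+$.
\end{example}

\section{Reflection Certificates}
\label{sec:refl}

A translation rarely reflects the inhabitation of all types in all contexts.
So we specify which hypotheses and goals are of interest.
A certificate then translates the target back to the source, with universes, and relates this round trip to the identity.

\subsection{Formal Definition}

A \emph{scheme} of $\bS$ is a judgment $\Delta\vdash_\bS B:\Type$.
Its \emph{instances} in $\Theta$ are the types $B\delta$, where $\delta$ fits $\Delta$ in $\Theta$.
Given a finite set $\cW$ of schemes, a \emph{$\cW$-context} is a context in which each type is an instance, in the preceding part, of a scheme of $\cW$.

Let $\kappa:\bS\to\bS^{(k)}$ be a flat morphism.
A \emph{relation over $\kappa$} is a layered morphism $\rho:\bS\to\bS^{(k)}$ of the following form.
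\begin{itemize}
\item The layers are $0$, $1$ and $*$, where $0$ and $1$ are incomparable and lie below $*$.
\item Every shape is $(0,1,\dots,1,*,\dots,*)$, and the number of $1$'s is the width under $\kappa$.
\item The parameters of layer $0$ are the constants themselves, and those of layer $1$ are the parameters of $\kappa$.
\end{itemize}
Layers $0$ and $1$ only see themselves.
So layer $0$ of $\rho$ is the identity and layer $1$ is $\kappa$, and $\rho(\Delta)$ contains both $\Delta$ and $\kappa(\Delta)$.
Apart from the equalities of shapes, only the conditions on layer $*$ remain to be checked.

\begin{definition}[Certificate]
\label{def:cert}
Let $\bS$ be regular and $\bT$ tame, and let $\mu:\bS\to\bT$ be flat, with no type constant of width $0$.
Let $\cW$ be a finite set of schemes, and $\Delta_G\vdash G:\Type$ a scheme called the \emph{goal}.
A \emph{certificate of height $k$} consists of:
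\begin{enumerate}
\item a flat morphism $\nu:\bT\to\bS^{(k)}$;
\item a relation $\rho$ over $\nu\mu$;
\item for each scheme $\Delta\vdash B:\Type$ in $\cW$, a list $\vec u$ such that $x,\vec u$ fits $\rho(y:B)$ in the context $\rho(\Delta),x:B$;
\item a term $e$ such that $\rho(\Delta_G),\nu\mu(y:G)\vdash_{\bS^{(k)}}e:G$.
\end{enumerate}
\end{definition}

A certificate is a finite list of terms.
With the test of Remark~\ref{rem:finite}, its conditions are finitely many typing judgments and conversions in the \lpr{} theory $\bS^{(k)}$.

\subsection{Reflection Theorem}

\begin{theorem}[Reflection]
\label{thm:refl}
Let $\mu$, $\cW$ and $G$ be as in Definition~\ref{def:cert}, and suppose that they have a certificate.
Let $\Theta$ be a $\cW$-context and $A$ an instance of $G$ in $\Theta$.
Then $A$ is inhabited in $\Theta$ over $\bS$ if and only if $\mu(y:A)$ is inhabited in $\mu(\Theta)$ over $\bT$.
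\end{theorem}

We first show that the hypotheses of $\Theta$ can be completed to related ones.

\begin{lemma}[Completion]
\label{lem:compl}
For every $\cW$-context $\Theta$, some $\sigma$ fits $\rho(\Theta)$ in $\Theta$ over $\bS^{(k)}$ and is the identity on layer~$0$.
\end{lemma}

\begin{proof}
By induction on $\Theta$.
Given $\sigma$ for $\Theta$, consider a further declaration $x:B\delta$.
By Theorem~\ref{thm:pres}, the list $\rho(\delta)\sigma$ fits $\rho(\Delta)$ in $\Theta$, and its layer $0$ is $\delta$.
Substitute it in item~3 of the certificate.
By Lemma~\ref{lem:subst}, the resulting list fits $\rho(y:B\delta)\sigma$ in $\Theta,x:B\delta$.
It starts with $x$, and we append it to $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refl}]
The forward direction is Theorem~\ref{thm:pres}.
Conversely, let $A=G\delta$, and let $\vec N$ fit $\mu(y:A)$ in $\mu(\Theta)$.

By Theorem~\ref{thm:pres} for $\nu$, the list $\nu(\vec N)$ fits $\nu(\mu(y:A))$ in $\nu(\mu(\Theta))$.
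By Lemma~\ref{lem:comp}, the well-formed contexts $\nu(\mu(\Theta,y:A))$ and $\nu\mu(\Theta,y:A)$ have convertible entries.
So $\nu(\vec N)$ fits $\nu\mu(y:A)$ in $\nu\mu(\Theta)$, and therefore in $\rho(\Theta)$.

By Theorem~\ref{thm:pres} for $\rho$, the list $\rho(\delta)$ fits $\rho(\Delta_G)$ in $\rho(\Theta)$.
Its layers $0$ and $1$ are $\delta$ and $\nu\mu(\delta)$, so it instantiates $G$ to $A$ and $\nu\mu(y:G)$ to $\nu\mu(y:A)$.
Substituting $\rho(\delta)$ and $\nu(\vec N)$ in $e$ gives a term of type $A$ in $\rho(\Theta)$.

Apply the substitution $\sigma$ of Lemma~\ref{lem:compl}, which fixes $A$.
We obtain a term of type $A$ in $\Theta$ over $\bS^{(k)}$.
Theorem~\ref{thm:univ} converts it to a term over $\bS$.
\end{proof}

\subsection{Scope of Certificates}

\begin{proposition}
\label{prop:height}
Take $\mu:\Ded\to\Comp$ from Example~\ref{ex:ded}, with $p:\Prop\vdash\Prf\,p$ as the goal and as the only hypothesis scheme.
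There is a certificate of height $1$, and none of height $0$.
\end{proposition}

\begin{proof}
Take $\nu$ from Example~\ref{ex:ded}, so that a proposition $p$ has a counterpart $X:\sU$ in layer $1$.
Give $\Prop$ the $*$-components $\up:\Prf\,p\ra X$ and $\dn:X\ra\Prf\,p$, and give $\Prf$ none.
For $o$, both maps are identities. For $p\imp q$, put
\[
\up h=\lambda a.\,\up_q(\mathsf{imp_e}\,p\,q\,h\,(\dn_p a)),\qquad
\dn g=\mathsf{imp_i}\,p\,q\,(\lambda h.\,\dn_q(g\,(\up_p h))).
\]
Items 3 and 4 of the certificate are $\up x$ and $\dn y$.

Now let $\nu:\Comp\to\Ded$ be any flat morphism, and let $m$ be the width of $\Prf$.
Count the products of a family by $n(a)=0$, $n(A\,M)=n(\lambda x:B.\,A)=n(A)$ and $n(\Pi x:A.\,B)=1+n(B)$.
This number is invariant under conversion in $\Ded$, which has no rules.
If $m\ge1$, the first components of the two sides of the rule of $\Comp$ have counts $n(\nu_{\Prf,1})$ and $m+n(\nu_{\Prf,1})$, which is impossible.
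So $m=0$, and $\nu\mu(y:\Prf\,p)$ is empty.
In a certificate of height $0$, substituting $\rho(o)$ in $e$ would then give a closed proof of the atom $o$ in $\Ded$.
There is none, as $o$ is not a theorem of minimal logic.
\end{proof}

\begin{proposition}
\label{prop:incomplete}
The set of inclusions $\bS\subseteq\bT$ of theories without rules that reflect a given closed goal, in the empty context, is not recursively enumerable.
In particular, some of them have no certificate.
\end{proposition}

\begin{proof}
Inhabitation in LF is recursively enumerable and undecidable~\cite{BS96}, so its complement is not recursively enumerable.
Given a closed type $A$ of an LF theory $\mathbb E$, let $\bS$ be $G:\Type$, and let $\bT$ be $\mathbb E,\,G:\Type,\,c:A\ra G$.
The type $G$ is not inhabited in $\bS$.
It is inhabited in $\bT$ exactly when $A$ is inhabited in $\mathbb E$: use $c$ in one direction, and the morphism $G\mapsto A$, $c\mapsto\lambda x.\,x$ in the other.
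So the inclusion reflects $G$ exactly when $A$ is uninhabited.
Finally, for theories without rules, certificates can be enumerated together with the derivations of their conditions.
\end{proof}

\paragraph*{Conventions}
The applications use two abbreviations.
For $u,v:V$, we put
\[
u\doteq v\quad:=\quad\Pi Z:V\ra\sU_1.\,Z\,u\ra Z\,v.
\]
This Leibniz equality is reflexive and transitive.
Functions preserve it, by precomposing $Z$.
It gives maps in both directions between $Z\,u$ and $Z\,v$ for any $Z:V\ra\sU_1$; for the backward map, use the predicate $\lambda w.\,Z\,w\ra Z\,u$.

For telescopes, $\Delta\Rrightarrow\Delta'$ is the telescope of functions that compute the entries of $\Delta'$ from the variables $\vec x$ of $\Delta$.
For example, $\Delta\Rrightarrow(y:B,z:C)$ is $(g:\Pi\Delta.\,B,\ h:\Pi\Delta.\,C[y\leftarrow g\,\vec x])$.
We write $\Delta\Leftrightarrow\Delta'$ for the concatenation of the two directions.
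For a flat morphism, \eqref{eq:pi} says that $\kappa(g:\Pi x:A.\,B)$ is convertible to $\kappa(x:A)\Rrightarrow\kappa(y:B)$.

\section{Sort-Erasure Translations}
\label{sec:sort}

We consider the three logics of~\cite{TR25}, with \emph{all} connectives specified by rewrite rules.
Each declares $\Prop:\Type$ and $\Prf:\Prop\ra\Type$.
Hard-sorted logic $\HFOL$ and soft-sorted logic $\SFOL$ also declare $\Set:\Type$ and the implication of $\Comp$, with its rule.
The remaining declarations and rules are as follows.
\[
\begin{array}{lll}
\HFOL & \El:\Set\ra\Type\\
& \forall:\Pi a:\Set.\,(\El\,a\ra\Prop)\ra\Prop & \Prf\,(\forall\,a\,p)\lra\Pi x:\El\,a.\,\Prf\,(p\,x)\\[1ex]
\SFOL & \tm:\Type\qquad \#:\tm\ra\Set\ra\Type\\
& \forall:\Pi a:\Set.\,(\Pi x:\tm.\,x\oft a\ra\Prop)\ra\Prop & \Prf\,(\forall\,a\,p)\lra\Pi x:\tm.\,\Pi h:x\oft a.\,\Prf\,(p\,x\,h)\\[1ex]
\UFOL & \tm:\Type\\
& \impd:\Pi p:\Prop.\,(\Prf\,p\ra\Prop)\ra\Prop & \Prf\,(p\impd q)\lra\Pi h:\Prf\,p.\,\Prf\,(q\,h)\\
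& \forall:(\tm\ra\Prop)\ra\Prop & \Prf\,(\forall\,p)\lra\Pi x:\tm.\,\Prf\,(p\,x)
\end{array}
\]
Our $\UFOL$ is the variant with dependent implication, called $\UFOL'$ in~\cite{TR25}.

\subsection{From Hard-Sorted Logic to Soft-Sorted Logic}

Let $\hs:\HFOL\to\SFOL$ be the flat morphism with
\[
\hs(x:\El\,a)~\equiv~(x_1:\tm,\ x_2:x_1\oft a),
\]
which maps every other constant to the constant of the same name.
The parameters of $\El$ are thus $\lambda a.\,\tm$ and $\lambda a.\,\lambda x.\,x\oft a$.
The type and the rule of the hard-sorted quantifier are translated to those of the soft-sorted one.
So $\hs$ is a morphism, and $\SFOL$ needs no pairs.

\begin{proposition}
\label{prop:nomor}
\leavevmode
\begin{enumerate}
\item No theory morphism $\HFOL\to\SFOL$ maps $\Prop$ and $\Prf$ to themselves.
\item For every $\Gamma\vdash_\HFOL A:\Type$, the type $A$ is inhabited in $\Gamma$ if and only if $\hs(y:A)$ is inhabited in $\hs(\Gamma)$.
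\end{enumerate}
\end{proposition}

\begin{proof}
(1) The rule for $\forall$ would give $\Prf\,M\equiv\Pi x:B.\,\Prf\,(p\,x)$ for some $M$ and $B$, with $p$ a variable.
By confluence, $\Prf\,M$ reduces to a product $\Pi x:B'.\,\Prf\,(p\,x)$.
Consider the first step at the root.
If it uses the rule for $\imp$, the bound variable does not occur in the codomain, nor in any of its reducts.
If it uses the rule for $\forall$, the codomain is a product and remains one.
Both cases are contradictory.

(2) Define a flat morphism $\sh:\SFOL\to\HFOL$ by giving $\tm$ width $0$, mapping $\#$ to $\El$, and mapping the other constants to their namesakes.
The soft-sorted quantifier and its rule become the hard-sorted ones.
The composite $\kappa$ of $\hs$ and $\sh$ maps $\El$ to $\lambda a.\,\El\,a$ and fixes the other constants.
By induction on typable terms, $\kappa(M)\equiv M$ for objects, and $\kappa(R)\,\vec z\equiv R\,\vec z$ for families applied to all their arguments.
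By Lemma~\ref{lem:comp}, $\sh(\hs(\Gamma,y:A))$ and $\Gamma,y:A$ therefore have convertible entries.
The two directions are now Theorem~\ref{thm:pres} for $\hs$ and for $\sh$.
\end{proof}

\subsection{From Sorted Logic to Unsorted Logic}

The real difficulty of sort erasure appears with function and predicate symbols, because the target can apply them to ill-sorted arguments.
Its completeness is a classical theorem of Herbrand, Schmidt and Wang; see~\cite{Odd26} for the history and for recent constructive proofs, which also treat equality.
We obtain the case without equality from certificates. Sorts may be empty.

Fix a finite signature $\Sigma$ with sorts $s_1,\dots,s_n$.
Let $f$ stand for a function symbol with argument sorts $s_{i_1},\dots,s_{i_m}$ and result sort $s_j$, and let $P$ stand for a predicate symbol with such argument sorts.
We extend the three theories.
\begin{itemize}
\item $\HFOL_\Sigma$ declares $s_i:\Set$, and $f$ and $P$ with their types over the $\El\,s_i$.
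\item $\SFOL_\Sigma$ declares $s_i:\Set$, and $f$ and $P$ with all sorts replaced by $\tm$. It also declares
\[
f^\#:\Pi x_1:\tm.\,x_1\oft s_{i_1}\ra\cdots\ra\Pi x_m:\tm.\,x_m\oft s_{i_m}\ra f\,\vec x\oft s_j.
\]
\item $\UFOL_\Sigma$ has the same new constants, with $s_i:\tm\ra\Prop$ and with $\Prf\,(s_i\,x)$ for $x\oft s_i$.
\end{itemize}
We extend $\hs$ by $\hs(s_i)=s_i$, $\hs(f)=(\lambda x_1,h_1,\dots,x_m,h_m.\,f\,\vec x,\ f^\#)$ and $\hs(P)=\lambda x_1,h_1,\dots,x_m,h_m.\,P\,\vec x$.
The theory morphism $\su:\SFOL_\Sigma\to\UFOL_\Sigma$ of~\cite{TR25} is given by
\begin{align*}
\su(\Set)&=\tm\ra\Prop & \su(\imp)&=\lambda p,q.\,p\impd(\lambda h.\,q)\\
\su(\#)&=\lambda x,a.\,\Prf\,(a\,x) & \su(\forall)&=\lambda a,p.\,\forall\,(\lambda x.\,(a\,x)\impd(\lambda h.\,p\,x\,h))
\end{align*}
and it maps the other constants to their namesakes.
Let $\hu$ be the composite of $\hs$ and $\su$.
A \emph{first-order context} is built from the schemes $\El\,a$ and $\Prf\,p$ in $\HFOL_\Sigma$, and from the schemes $\tm$, $x\oft a$ and $\Prf\,p$ in $\SFOL_\Sigma$.

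\begin{theorem}[Completeness of Sort Erasure]
\label{thm:sort}
Let $\mu$ be $\hs$, $\su$ or $\hu$.
For every first-order context $\Theta$ of its source and every $\Theta\vdash\varphi:\Prop$, the type $\Prf\,\varphi$ is inhabited in $\Theta$ if and only if $\Prf\,\mu(\varphi)$ is inhabited in $\mu(\Theta)$.
\end{theorem}

\begin{proof}
We give certificates for $\su$ and $\hu$.
The claim for $\hs$ follows: apply $\su$ to the given proof, and use Lemma~\ref{lem:comp} and the claim for $\hu$.
In both certificates, $\Prf$ has no $*$-component.
All rules have $\Prf$ at the head of both sides, so $\rho$ has no rule condition to satisfy.

\medskip\noindent\emph{A certificate of height $1$ for $\su$.}
Let $\nu$ fix $\tm$, $f$ and $f^\#$, and put
\begin{gather*}
\nu(\Prop)=\sU,\qquad\nu(\Prf)=\lambda X.\,X,\qquad\nu(\impd)=\pi,\qquad\nu(\forall)=\lambda X.\,\Pi x:\tm.\,X\,x,\\
\nu(s_i)=\lambda x.\,x\oft s_i,\qquad\nu(P)=\lambda\vec x.\,\Prf\,(P\,\vec x).
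\end{gather*}
The two rules of $\UFOL$ become instances of the rule for $\pi$.
Writing primes for layer $1$, the $*$-components are
\[
\tm:\ x\doteq x',\qquad
\Set:\ (x:\tm,\,x':\tm,\,x\doteq x')\Rrightarrow(x\oft a\Leftrightarrow a'\,x'),\qquad
\Prop:\ \Prf\,p\Leftrightarrow p',
\]
and there are none for $\#$.
The parameters of $\rho$ for $s_i$, $f$ and $P$ are properties of $\doteq$.
For $\imp$, compose with the given maps on both sides.
For $\forall$, we must relate $\Pi x.\,\Pi h:x\oft a.\,\Prf\,(p\,x\,h)$ and $\Pi x'.\,\Pi h':a'\,x'.\,p'\,x'\,h'$.
In either direction, take $x=x'$ with reflexivity, convert the sorting proof with the maps for $a$, and apply the maps for $p$.
Item~3 of the certificate uses reflexivity and the forward maps, and $e$ is the backward map for $\Prop$.

\medskip\noindent\emph{A certificate of height $2$ for $\hu$: the back-translation.}
We need a single type that contains all the sorts. Put
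\[
V=(\El\,s_1\ra\sU_1)\ra\cdots\ra(\El\,s_n\ra\sU_1)\ra\sU_1,\qquad\iota_i\,x=\lambda k_1,\dots,k_n.\,k_i\,x.
\]
For $v:V$ and $k:\El\,s_i\ra\sU_1$, let $\langle v\mid k\rangle_i$ be $v$ applied to $k$ in position $i$ and to $\lambda z.\,\Prop$ in the other positions.
Then $\langle\iota_i\,x\mid k\rangle_i\equiv k\,x$. Define
\begin{align*}
f^\circ\,\vec v&=\lambda\vec k.\,\langle v_1\mid\lambda x_1.\cdots\langle v_m\mid\lambda x_m.\,k_j\,(f\,\vec x)\rangle_{i_m}\cdots\rangle_{i_1}&&:V,\\
P^\circ\,\vec v&=\langle v_1\mid\lambda x_1.\cdots\langle v_m\mid\lambda x_m.\,\Prf\,(P\,\vec x)\rangle_{i_m}\cdots\rangle_{i_1}&&:\sU_1.
\end{align*}
When $v_l=\iota_{i_l}\,x_l$ for all $l$, these are convertible to $\iota_j\,(f\,\vec x)$ and $\Prf\,(P\,\vec x)$.
So proofs of $\iota_{i_l}\,x_l\doteq v_l$, for all $l$, yield terms of
\begin{equation}
\label{eq:sym}
\iota_j\,(f\,\vec x)\doteq f^\circ\,\vec v\qquad\text{and}\qquad\Prf\,(P\,\vec x)\Leftrightarrow P^\circ\,\vec v.
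\end{equation}

As in modified realizability~\cite{Kre59}, $\nu$ sends a proposition to a type of witnesses and a predicate on it:
\[
\nu(\tm)=V,\qquad\nu(p:\Prop)\equiv(X:\sU_2,\ Y:X\ra\sU_2),\qquad\nu(h:\Prf\,p)\equiv(r:X,\ t:Y\,r).
\]
The two components of the connectives and of the symbols are
\begin{align*}
\nu(\impd)\,X\,Y\,X'\,Y'&=\bigl(\Pi r:X.\,\Pi t:Y\,r.\,X'\,r\,t,\quad\lambda g.\,\Pi r:X.\,\Pi t:Y\,r.\,Y'\,r\,t\,(g\,r\,t)\bigr),\\
\nu(\forall)\,X'\,Y'&=\bigl(\Pi v:V.\,X'\,v,\quad\lambda g.\,\Pi v:V.\,Y'\,v\,(g\,v)\bigr),\\
\nu(s_i)\,v&=\bigl(\El\,s_i,\quad\lambda x.\,\iota_i\,x\doteq v\bigr),\\
\nu(P)\,\vec v&=\bigl(P^\circ\,\vec v,\quad\lambda r.\,P^\circ\,\vec v\bigr).
\end{align*}
All these types have codes in $\sU_2$.
The first two lines are the translations of the right-hand sides of the two rules, so condition~3 holds.
We put $\nu(f)=f^\circ$.
The constant $f^\#$ receives arguments $v_l$, $x_l$ and proofs of $\iota_{i_l}\,x_l\doteq v_l$.
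Its components are $f\,\vec x$ and the first term of~\eqref{eq:sym}.

\medskip\noindent\emph{The relation.}
Let $\kappa$ be the composite of $\hu$ and $\nu$.
It sends $a:\Set$ to $(X:V\ra\sU_2,\ Y:\Pi v.\,X\,v\ra\sU_2)$, and $x:\El\,a$ to the telescope $\Xi=(v:V,\ r:X\,v,\ t:Y\,v\,r)$.
The $*$-components of $a:\Set$ are a relation that is total in both directions:
\[
Q:\El\,a\ra V\ra\sU_2,\qquad(x:\El\,a)\Rrightarrow(\Xi,\ Q\,x\,v),\qquad\Xi\Rrightarrow(x:\El\,a,\ Q\,x\,v).
\]
The $*$-component of $x:\El\,a$ is $Q\,x\,v$.
Those of $p:\Prop$ are $\Prf\,p\Leftrightarrow\kappa(y:\Prf\,p)$.

For $s_i$, take $Q\,x\,v=(\iota_i\,x\doteq v)$.
From $x$ we produce $v=\iota_i\,x$ and $r=x$, with reflexivity twice.
From $v,r,t$ we produce $x=r$, with the proof $t$.
The parameters for $f$ and $P$ come from~\eqref{eq:sym}, where the proof of $P^\circ\,\vec v$ is used for both entries.

Since $\kappa$ preserves the rules, $\kappa(y:\Prf\,(p\imp q))$ is convertible to $\kappa(y:\Prf\,p)\Rrightarrow\kappa(y:\Prf\,q)$.
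So the parameters for $\imp$ are again given by composition.
Likewise, $\kappa(y:\Prf\,(\forall\,a\,p))$ is convertible to $\Xi\Rrightarrow\kappa(y:\Prf\,(p\,x))$.
Given $H:\Pi x.\,\Prf\,(p\,x)$ and $v,r,t$, totality supplies a related $x$, and we apply the forward map for $p$ to $H\,x$.
Conversely, given $x$, totality supplies related $v,r,t$.
We apply the given functions to them, and then the backward map for $p$.

Item~3 of the certificate uses totality for $\El\,a$ and the forward map for $\Prf\,p$.
The term $e$ is the backward map.
\end{proof}

\section{Cut Elimination}
\label{sec:cut}

Pfenning~\cite{Pfe00} formalizes cut elimination in LF by a logic program whose totality has to be established separately.
We give a certificate instead.
Its terms transcribe the semantic proof of cut elimination~\cite{Oka02}, with continuations for disjunction as in~\cite{Ili13}.

The theory $\LJ$ declares types $\tm$ and $\Prop$, families $\hyp,\conc:\Prop\ra\Type$, finitely many function and predicate symbols over $\tm$, and the connectives $\imp$, $\vee$ and $\forall$.
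It has no rewrite rule.
Its inference rules are the following constants, whose formula arguments we leave implicit.
\[
\begin{array}{l@{\qquad}l}
\multicolumn{2}{l}{\mathsf{ax}:\hyp\,p\ra\conc\,p}\\
{\imp}\mathsf R:(\hyp\,p\ra\conc\,q)\ra\conc\,(p\imp q) & {\imp}\mathsf L:\conc\,p\ra(\hyp\,q\ra\conc\,c)\ra\hyp\,(p\imp q)\ra\conc\,c\\
\forall\mathsf R:(\Pi x.\,\conc\,(p\,x))\ra\conc\,(\forall\,p) & \forall\mathsf L:\Pi x.\,(\hyp\,(p\,x)\ra\conc\,c)\ra\hyp\,(\forall\,p)\ra\conc\,c\\
{\vee}\mathsf R_1:\conc\,p\ra\conc\,(p\vee q) & {\vee}\mathsf R_2:\conc\,q\ra\conc\,(p\vee q)\\
\multicolumn{2}{l}{{\vee}\mathsf L:(\hyp\,p\ra\conc\,c)\ra(\hyp\,q\ra\conc\,c)\ra\hyp\,(p\vee q)\ra\conc\,c}
\end{array}
\]
The theory $\LJ_{\mathsf{cut}}$ adds $\mathsf{cut}:\conc\,p\ra(\hyp\,p\ra\conc\,c)\ra\conc\,c$.

\begin{theorem}[Cut Elimination]
The inclusion $\LJ\subseteq\LJ_{\mathsf{cut}}$ has a certificate of height $1$ for the goal $\conc\,p$ and the hypothesis schemes $\tm$ and $\hyp\,p$.
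Hence every sequent derivable with cut is derivable without it.
\end{theorem}

\begin{proof}
For $X:\sU$, let $\mathcal CX=\Pi c:\Prop.\,(X\ra\conc\,c)\ra\conc\,c$, which has a code in $\sU$.
The morphism $\nu$ fixes $\tm$ and the function symbols.
It sends $p:\Prop$ to $(X_p:\sU,\ \run_p:\mathcal CX_p\ra X_p)$, and it sends both $\hyp\,p$ and $\conc\,p$ to $X_p$.
The formulas are translated as follows.
\[
\begin{array}{l|l|l}
& X & \run\,m\\\hline
P\,\vec x & \conc\,(P\,\vec x) & m\,(P\,\vec x)\,(\lambda z.\,z)\\
p\imp q & X_p\ra X_q & \lambda a.\,\run_q\,(\lambda c,k.\,m\,c\,(\lambda g.\,k\,(g\,a)))\\
\forall\,p & \Pi x.\,X_{p\,x} & \lambda x.\,\run_{p\,x}\,(\lambda c,k.\,m\,c\,(\lambda g.\,k\,(g\,x)))\\
p\vee q & \Pi c.\,(X_p\ra\conc\,c)\ra(X_q\ra\conc\,c)\ra\conc\,c & \lambda c,k,l.\,m\,c\,(\lambda z.\,z\,c\,k\,l)
\end{array}
\]
The constants $\mathsf{ax}$, ${\imp}\mathsf R$ and $\forall\mathsf R$ become identities. The others become
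\begin{gather*}
\mathsf{cut}\mapsto\lambda a,k.\,k\,a,\qquad
{\imp}\mathsf L,\ \forall\mathsf L\mapsto\lambda a,k,g.\,k\,(g\,a),\qquad
{\vee}\mathsf R_1\mapsto\lambda a,c,k,l.\,k\,a,\qquad
{\vee}\mathsf R_2\mapsto\lambda b,c,k,l.\,l\,b,\\
{\vee}\mathsf L\mapsto\lambda k,l,z.\,\run_c\,\bigl(\lambda c',j.\,z\,c'\,(\lambda a.\,j\,(k\,a))\,(\lambda b.\,j\,(l\,b))\bigr).
\end{gather*}

The relation gives $\tm$ the $*$-component $x\doteq x'$, and gives $\hyp$ and $\conc$ none.
It gives $\Prop$ the two $*$-components $\dn:X_p\ra\conc\,p$ and $\up:\hyp\,p\ra X_p$.
Function symbols preserve $\doteq$.
For predicate symbols, $\dn$ is the identity and $\up$ is $\mathsf{ax}$, both transported along the equalities of the arguments.
For the connectives, put
\[
\begin{array}{lll}
p\imp q & \dn g={\imp}\mathsf R\,(\lambda h.\,\dn_q(g\,(\up_p h))) & \up h=\lambda a.\,\run_q\,(\lambda c,k.\,{\imp}\mathsf L\,(\dn_p a)\,(\lambda h'.\,k\,(\up_q h'))\,h)\\[.5ex]
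\forall\,p & \dn g=\forall\mathsf R\,(\lambda x.\,\dn_{p\,x}(g\,x)) & \up h=\lambda x.\,\run_{p\,x}\,(\lambda c,k.\,\forall\mathsf L\,x\,(\lambda h'.\,k\,(\up_{p\,x}h'))\,h)\\[.5ex]
p\vee q & \multicolumn{2}{l}{\dn z=z\,(p\vee q)\,(\lambda a.\,{\vee}\mathsf R_1\,(\dn_p a))\,(\lambda b.\,{\vee}\mathsf R_2\,(\dn_q b))}\\
& \multicolumn{2}{l}{\up h=\lambda c,k,l.\,{\vee}\mathsf L\,(\lambda h'.\,k\,(\up_p h'))\,(\lambda h'.\,l\,(\up_q h'))\,h.}
\end{array}
\]
In the line for $\forall$, the maps for $p\,x$ are taken at $x'=x$, with reflexivity.
Item~3 of the certificate uses reflexivity for $\tm$ and $\up x$ for $\hyp\,p$, and $e$ is $\dn y$.
Theorem~\ref{thm:refl} now applies.
\end{proof}

\section{Conclusion}

\paragraph{Summary}
Theory morphisms, logical relations and the interpretation of~\cite{Tra24} are instances of one construction, and differ only in their shapes and in the order on layers.
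Letting the shape vary with the type removes the currying obstacle of~\cite{TR25}.
Adding universes, which can afterwards be eliminated, gives back-translations that do not exist otherwise.
With both tools, a reflection property follows from a finite list of framework terms.

\paragraph{Open Problems}
Our answer to the challenge of~\cite{TR25} is a sufficient criterion, and by Proposition~\ref{prop:incomplete} no recursively enumerable criterion can be exact.
One of their examples remains out of our reach: we have no certificate for the completeness of the set-theoretic semantics of $\HFOL$.
A back-translation of set theory would presumably need an impredicative counterpart of Theorem~\ref{thm:univ}.
We have also not proved Theorems~\ref{thm:univ} and~\ref{thm:refl} in the presence of $\eta$, or when the theory that receives the universes has rules that are not left-linear.
Finally, the certificates in this paper were checked by hand; we have not implemented the template in Dedukti.

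\end{document}
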